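# GAUSSIAN APPROXIMATION OF MULTIDIMENSIONAL EMPIRICAL PROCESSES FOR STATIONARY ϕ-MIXING PROCESSES WITH NO MIXING RATE

Claude

*Autonomous unpublished manuscript*

The empirical process of a stationary ϕ-mixing sequence of $p$-vectors with continuous marginals is coupled with the Gaussian process having the same covariance, so that their uniform distance tends to zero in probability. No rate of decay is required of the mixing constants $\{\phi_n\}$. A necessary and sufficient condition for weak convergence in $D^p[0,1]$, involving only covariances, follows. When $\phi_n=O(\phi_{n^2})$, as for logarithmic rates, the worst-case Prokhorov error is shown to be of exact order $\phi_n$.

*Key words and phrases.* Empirical processes, Gaussian coupling, hypercontractivity, ϕ-mixing, weak convergence.

## 1. Introduction

Consider a strictly stationary sequence $\{\mathbf X_i,-\infty<i<\infty\}$ of random $p$-vectors whose coordinates have continuous distribution functions $F_1,\dots,F_p$. Write $\mathscr M_a^b$ for the σ-field of $\{\mathbf X_i,a\le i\le b\}$. Our only assumption on the dependence is that, for some constants $\phi_n\downarrow0$,

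$$|P(B\mid A)-P(B)|\le\phi_n,\qquad A\in\mathscr M_{-\infty}^0,\ P(A)>0,\ B\in\mathscr M_n^\infty,\ n\ge1.\tag{1.1}$$

Put $\mathbf Y_i=(F_1(X_{i1}),\dots,F_p(X_{ip}))$, let $G$ be its distribution function on $E^p=[0,1]^p$, and define

$$W_n(\mathbf t)=n^{-1/2}\sum_{i=1}^n[1\{\mathbf Y_i\le\mathbf t\}-G(\mathbf t)],\qquad\gamma_n(\mathbf s,\mathbf t)=E[W_n(\mathbf s)W_n(\mathbf t)].\tag{1.2}$$

Let $Z_n$ be the centered Gaussian process with covariance $\gamma_n$. For fixed $n$ its incremental variance is $O(|\mathbf t-\mathbf s|)$, so we take it to have continuous paths. Here $|\mathbf t-\mathbf s|$ is the maximum distance on $E^p$. The uniform norm is denoted by $\|\cdot\|_\infty$, and the modulus of continuity by $\omega_\delta$.

Sen (1974, Theorem 2.1), extending the univariate results of Billingsley (1968) and Sen (1971), proved that $W_n$ has a Gaussian limit in $D^p[0,1]$ if $\sum n\phi_n^{1/2}<\infty$. The rate has since been weakened in several ways. Summable coefficients of absolute regularity suffice (Doukhan, Massart and Rio (1995)), and so does strong mixing of order $n^{-a}$, $a>1$ (Rio (2017), Bücher (2015)). Logarithmic rates are reached through the maximal correlations $\rho_n\le2\phi_n^{1/2}$, under conditions of the type $\sum\rho_{2^j}<\infty$; see Shao and Yu (1996) for $p=1$ and Ben Hariz (2005) for classes of functions. Dedecker, Kroll, Merlevède and Wendler (2026) give a recent account. The Gaussian couplings of Berkes and Philipp (1977), Philipp and Pinzur (1980) and Dhompongsa (1984) require polynomial rates.

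For a single bounded function, by contrast, Ibragimov (1962) needs no rate: a ϕ-mixing sum whose variance diverges is asymptotically normal when divided by its own standard deviation. Samur (1984) studies limit laws for ϕ-mixing arrays in Banach spaces. We know of no published counterpart of Ibragimov's theorem for the whole process $W_n$.

Our first aim is to supply one. Under (1.1) alone, $W_n$ and $Z_n$ can be made to differ uniformly by at most a negative power of $n$, outside an event of vanishing probability. It follows that $W_n$ converges in law exactly when $Z_n$ does. This gives Sen's theorem as a special case, and reduces weak convergence for every ϕ-mixing sequence to a question about its covariances. Sequences that are not ϕ-mixing are not treated.

Our second aim is an inequality, free of the dimension, for smoothed sums of ϕ-mixing vectors. It is proved in Section 3. The usual blocking method makes $k$ blocks independent at a cost of $k$ times a mixing constant, which is too much when the constants decay slowly. In our inequality the cost does not grow with $k$.

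The last section shows that the error bound has the right order for slow rates, and that $Z_n$ cannot in general be replaced by a fixed process.

## 2. Gaussian approximation and weak convergence of empirical processes

**THEOREM 2.1.** *Let $0<\beta<1$ and $0<a<(1-\beta)/[32(p+2)]$. Under (1.1), for every $n\ge n_0$, the processes $W_n$ and $Z_n$ can be constructed on one probability space so that*

$$P\{\|W_n-Z_n\|_\infty>n^{-a}\}\le C_0\phi_{[n^\beta]}+n^{-a}.\tag{2.1}$$

*The constant $C_0$ is absolute, and $n_0$ depends only on $p,\beta,a$ and $\{\phi_n\}$.*

The range of $a$ has not been optimized. The proof uses Theorem 3.1, whose proof is independent of this section, and the following lemma. The lemma combines Ibragimov's doubling argument with a stopping argument of the kind used by Peligrad (1985).

**LEMMA 2.2.** *Let $\varepsilon>0$, $|f|\le1$, $Ef(\mathbf Y_1)=0$ and $Ef^2(\mathbf Y_1)\le\tau$. For a set $I$ of at most $\ell$ positive integers, put $S_I=\sum_{i\in I}f(\mathbf Y_i)$. Under (1.1), $\|S_I\|_2\le C\ell^{1/2+\varepsilon}\tau^{1/2}$, and almost surely*

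$$P\{|S_I|>Cj(\ell^{1/2+\varepsilon}\tau^{1/2}+1)\mid\mathscr M_{-\infty}^0\}\le2^{-j},\qquad j=1,2,\dots,\tag{2.2}$$

*where $C$ depends only on $\varepsilon$ and $\{\phi_n\}$.*

**PROOF.** Fix $h$ with $\phi_h\le1/4$ and $1+2\phi_h^{1/2}\le2^{2\varepsilon}$. Let $v(\ell)$ and $v^*(\ell)$ be the suprema of $\|S_I\|_2$ and $\|\max_u|S_{I\cap[1,u]}|\|_2$ over sets of at most $\ell$ elements.

Split a set of at most $2\ell$ elements into its first $\ell$, its next $h$ and its remaining elements. Since $\rho_h\le2\phi_h^{1/2}$ (Billingsley (1968), Section 20), we get the first inequality below. Splitting into halves gives the second:

$$v(2\ell)\le2^{1/2+\varepsilon}v(\ell)+h\tau^{1/2},\qquad v^*(2\ell)\le2^{1/2}v^*(\ell)+v(\ell).$$

Hence $v(\ell)\le v^*(\ell)\le C\ell^{1/2+\varepsilon}\tau^{1/2}$.

Put $\lambda=2v^*(\ell)+h$. On discarding the indices strictly between $u$ and $u+h$, Chebyshev's inequality and (1.1) give

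$$P\{\max_{w>u}|S_{I\cap(u,w]}|>\lambda\mid\mathscr M_{-\infty}^u\}\le\tfrac14+\phi_h\le\tfrac12.$$

Let $u_0=0$, and let $u_j$ be the first $w>u_{j-1}$ with $|S_{I\cap(u_{j-1},w]}|>\lambda$. Then $P\{u_j<\infty\mid\mathscr M_{-\infty}^0\}\le2^{-j}$, and $|S_I|\le j(\lambda+1)$ when $u_j=\infty$. □

**PROOF OF THEOREM 2.1.** Put

$$b=(1-\beta)/2,\qquad c=b/[8(p+2)],\qquad0<\varepsilon<c/2-a,\qquad\delta_n=n^{\varepsilon-c/2}.$$

Constants $C$ may depend on $p,\beta,\varepsilon$ and $\{\phi_n\}$. Call a random variable *negligible* if it is at most $C\delta_n\log n$ outside an event of probability $1/n$.

Let $r=\lceil n^c\rceil$, and let $T$ be the grid of mesh $1/r$ in $E^p$. It has $d\le Cn^{pc}$ points. Write $\mathbf t^-$ for the largest point of $T$ below $\mathbf t$. We show first that

$$\sup_{\mathbf t}|W_n(\mathbf t)-W_n(\mathbf t^-)|\quad\text{and}\quad\sup_{\mathbf t}|Z_n(\mathbf t)-Z_n(\mathbf t^-)|\quad\text{are negligible.}\tag{2.3}$$

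If $\mathbf t_*\le\mathbf t\le\mathbf t^*$ are the nearest points of the finer grid of mesh $1/(rn)$, monotonicity gives

$$W_n(\mathbf t_*)-pn^{-1/2}\le W_n(\mathbf t)\le W_n(\mathbf t^*)+pn^{-1/2}.$$

Both points lie above $\mathbf t^-$ and within $1/r$ of it. Apply (2.2) with $\tau=p/r$ and $j$ a large multiple of $\log n$, and sum over the polynomially many pairs of grid points. This proves the first claim. By Lemma 2.2, $E[Z_n(\mathbf t)-Z_n(\mathbf s)]^2\le Cn^{2\varepsilon}|\mathbf t-\mathbf s|$. Dudley's entropy bound gives $E\omega_{1/r}(Z_n)\le C\delta_n(\log n)^{1/2}$, and Gaussian concentration proves the second claim.

Let $K$ be the integer of Theorem 3.1, and let $k$ be the largest power of $K$ not exceeding $n^b$. Put $m=[n/k]$ and $g=[n^\beta]$, so that $g<m$ for large $n$. Define the $d$-vectors

$$\xi_i=B^{-1}\Big(\sum_{(i-1)m<l\le im-g}[1\{\mathbf Y_l\le\mathbf t\}-G(\mathbf t)]\Big)_{\mathbf t\in T},\qquad B=Cd^{1/2}m^{1/2+\varepsilon}.$$

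They form a centered stationary sequence whose mixing coefficient at lag one is at most $\phi_g$. By (2.2) with $\tau=1$ and Minkowski's inequality, the constant in $B$ can be chosen so that the Euclidean norm satisfies $E(|\xi_1|^3\mid\mathscr M_{-\infty}^0)\le1$.

Write $W_n|_T=w'+w''$, where $w'=Bn^{-1/2}(\xi_1+\dots+\xi_k)$. The remainder $w''$ involves at most $kg+k\le2n^{1-b}$ observations. By Lemma 2.2, its coordinates have standard deviations at most $C\delta_n$, and $\|w''\|_\infty$ is negligible. Let $(Z_n,z')$ be centered Gaussian with the covariances of $(W_n,w')$. Then $z''=Z_n|_T-z'$ has the covariance of $w''$, so $\|z''\|_\infty$ is negligible too.

Apply Theorem 3.1 with $s=n^c$. It shows that the laws of $w'+\zeta$ and $z'+\zeta'$ are within $C_0(\phi_g+n^{-c/2})$ in total variation. Here $\zeta$ and $\zeta'$ are independent of the vectors to which they are added, and have independent centered normal coordinates of standard deviation

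$$B(sk^{7/8}/n)^{1/2}\le C(ds)^{1/2}n^\varepsilon k^{-1/16}\le Cn^{\varepsilon+(p+1)c/2-(p+2)c/2}=C\delta_n.$$

Thus $\|\zeta\|_\infty$ and $\|\zeta'\|_\infty$ are negligible.

Couple $w'+\zeta$ and $z'+\zeta'$ maximally. Extend the coupling to $(\mathbf Y_1,\dots,\mathbf Y_n,\zeta)$ and $(Z_n,z',\zeta')$ by regular conditional distributions. When $w'+\zeta=z'+\zeta'$, the norm $\|W_n-Z_n\|_\infty$ is at most the sum of the two suprema in (2.3) and the norms of $w'',z'',\zeta,\zeta'$. Therefore

$$P\{\|W_n-Z_n\|_\infty>C\delta_n\log n\}\le C_0(\phi_g+n^{-c/2})+6/n,$$

which implies (2.1) for large $n$. □

**THEOREM 2.3.** *Under (1.1), $W_n$ converges in law in the $J_1$-topology on $D^p[0,1]$ if and only if*

(i) *$\gamma_n(\mathbf s,\mathbf t)$ has a finite limit $\gamma(\mathbf s,\mathbf t)$ for all $\mathbf s,\mathbf t$, and*

(ii) *$\lim_{\delta\to0}\limsup_nE\omega_\delta(Z_n)=0$.*

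*The limit is then a continuous centered Gaussian process with covariance $\gamma$.*

**PROOF.** The Skorokhod distance is at most the uniform distance. By Theorem 2.1, $W_n$ therefore converges if and only if $Z_n$ does, and the limits agree. The continuous functions form a closed subset of $D^p[0,1]$ on which the $J_1$-topology is the uniform one (see Neuhaus (1971)). So the question is whether $Z_n$ converges in $C(E^p)$.

Convergence of its finite dimensional laws is equivalent to (i). Given (i), tightness means that $\omega_\delta(Z_n)\to0$ in probability as $n\to\infty$ and then $\delta\to0$. This is equivalent to (ii), since the mean of a Gaussian seminorm is at most an absolute multiple of its median. □

Both conditions depend only on the laws of the pairs $(\mathbf Y_0,\mathbf Y_k)$. To illustrate, put

$$\alpha_k=\sup_{\mathbf s,\mathbf t}|P\{\mathbf Y_0\le\mathbf s,\mathbf Y_k\le\mathbf t\}-G(\mathbf s)G(\mathbf t)|.$$

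**COROLLARY 2.4.** *Under (1.1), $W_n$ converges in law if (i) holds and, for some $\varepsilon>0$,*

$$\sup_nE[W_n(\mathbf t)-W_n(\mathbf s)]^2\le C\big|\log|\mathbf t-\mathbf s|\big|^{-1-\varepsilon},\qquad0<|\mathbf t-\mathbf s|\le\tfrac12.\tag{2.4}$$

*Both hypotheses hold if $\sum\alpha_k(\log k)^{1+\varepsilon}<\infty$, and also if $\sum\rho_{2^j}<\infty$.*

**PROOF.** Under (2.4), the metric entropy of $Z_n$ at radius $u$ is $O(u^{-2/(1+\varepsilon)})$, uniformly in $n$. Dudley's bound gives (ii).

Under the condition on $\alpha_k$, (i) follows from absolute convergence of the covariance series. For $|\mathbf t-\mathbf s|=\delta$, the covariance at lag $k$ of $1\{\mathbf Y_i\le\mathbf t\}-1\{\mathbf Y_i\le\mathbf s\}$ is at most $\min(p\delta,4\alpha_k)$ in absolute value. Splitting the series at $k=\delta^{-1/2}$ gives (2.4).

If $\sum\rho_{2^j}<\infty$, then $n^{-1}\operatorname{Var}\sum_{i\le n}f(\mathbf Y_i)$ converges and is at most $C\operatorname{Var}f(\mathbf Y_1)$, with $C$ independent of $f$ (Ibragimov (1975), Shao (1995)). This gives (i) and (2.4). □

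Since $\alpha_k\le\phi_k$, the corollary contains Theorem 2.1 of Sen (1974).

## 3. A total variation inequality for sums of ϕ-mixing vectors

In this section $|\cdot|$ is the Euclidean norm on $R^d$, and $C$ denotes absolute constants. We write $N_\Theta$ for the centered normal law with covariance $\Theta$, $\mu(f)$ for $\int f\,d\mu$, and $\|\mu\|_{TV}=\sup_{|f|\le1}|\mu(f)|$. Matrices are ordered as quadratic forms.

**THEOREM 3.1.** *There are absolute constants $C$ and $K\ge2$, with $K$ an integer, for which the following holds. Let $\{\xi_i\}$ be a centered stationary sequence in $R^d$ whose ϕ-mixing coefficient at lag one is at most $\varphi$, and suppose that $E(|\xi_1|^3\mid\xi_0,\xi_{-1},\dots)\le1$ almost surely. If $k$ is a power of $K$, $s\ge1$ and $S_k=\xi_1+\dots+\xi_k$, then*

$$\big\|[\mathscr L(S_k)-N_{\operatorname{Cov}S_k}]*N_{sk^{7/8}I}\big\|_{TV}\le C(\varphi+s^{-1/2}).\tag{3.1}$$

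The proof passes from sums of length $\ell$ to sums of length $K\ell$. It draws on Lindeberg's replacement method, on the induction of Bergström (1944), and on the renormalization view of the central limit theorem (Sinai (1992)), in which summation contracts Hermite components of degree at least three. The components of degree one and two do not contract. We control them afresh at each scale by mixing, and readjust the covariance. The smoothing variance grows more slowly than the length of the sum.

For positive definite $\Theta$, put

$$|h|_\Theta=|\Theta^{-1/2}h|,\qquad\|f\|_\Theta=\sup_{q\ge2}q^{-3/2}\|f\|_{L^q(N_\Theta)}.$$

Note that $\|f\|_\Theta\le\sup|f|$. We use two standard facts (see Bogachev (1998)).

The first is Nelson's inequality. Let $T_\rho$ multiply the Hermite component of degree $i$ by $\rho^i$. Then $\|T_\rho f\|_q\le\|f\|_{1+\rho^2(q-1)}$ for $0<\rho\le1$. In particular, a polynomial $Q$ of degree $i$ satisfies $\|Q\|_q\le(q-1)^{i/2}\|Q\|_2$ for $q\ge2$.

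The second is Gaussian concentration. If $u$ is 1-Lipschitz for $|\cdot|_\Theta$ and $N_\Theta(u)=0$, then $\|u\|_{L^q(N_\Theta)}\le Cq^{1/2}$. Consequently

$$\|u\|_\Theta\le C,\qquad\||u|^3\|_\Theta\le C.\tag{3.2}$$

**LEMMA 3.2.** (a) *For $h\in R^d$,*

$$\|f(h+\cdot)\|_\Theta\le C(1+|h|_\Theta)^3\|f\|_\Theta,\qquad|N_\Theta(f(h+\cdot))-N_\Theta(f)|\le C(|h|_\Theta+|h|_\Theta^3)\|f\|_\Theta.$$

(b) *For $\Lambda\ge0$, $\int\|f(y+\cdot)\|_\Theta\,N_\Lambda(dy)\le C\|f\|_{\Theta+\Lambda}$.*

(c) *For $M\ge1$ there is a polynomial $Q$ of degree at most two with*

$$\|Q\|_{L^2(N_\Theta)}\le C\|f\|_{M\Theta},\qquad\|f*N_{(M-1)\Theta}-Q\|_\Theta\le CM^{-3/2}\|f\|_{M\Theta}.$$

(d) *If the Hilbert–Schmidt norm $\kappa$ of $\Theta^{-1/2}(\Theta'-\Theta)\Theta^{-1/2}$ is at most $1/4$, then*

$$|N_{\Theta'}(f)-N_\Theta(f)|\le C\kappa\|f\|_\Theta,\qquad\|f\|_\Theta\le C\|f\|_{\Theta'}.$$

**PROOF.** We may take $\Theta=I$.

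(a) The density $L(z)=\exp(h\cdot z-|h|^2/2)$ has $\|L\|_t=\exp((t-1)|h|^2/2)$. Hölder's inequality gives

$$\|f(h+\cdot)\|_q\le e^{1/2}\|f\|_{q+|h|^2},$$

and the first bound follows. It implies the second when $|h|>1$. When $|h|\le1$, use $\|L-1\|_2\le2|h|$.

(b) Normalize so that $\|f\|_{I+\Lambda}=1$, and put $a_q(y)=q^{-3/2}\|f(y+\cdot)\|_q$. Then $N_\Lambda(a_q^q)\le1$ and $a_q\le2+2(a_q/2)^q$. The supremum of $a_q$ over integers $q\ge2$ therefore has integral at most $2+2\sum_{q\ge2}2^{-q}=3$. Passing to real $q$ costs a factor $(3/2)^{3/2}$.

(c) Put $H(z)=f(M^{1/2}z)$ and $\rho=M^{-1/2}$. Then $\|H\|_I=\|f\|_{MI}$ and $f*N_{(M-1)I}=T_\rho H$. Let $H_i$ be the Hermite components of $H$, and take $Q=H_0+\rho H_1+\rho^2H_2$. Fix $q\ge2$ and put $\lambda=\rho(q-1)^{1/2}$. If $\lambda\le1$, Nelson's inequality gives

$$\|T_\rho H-Q\|_q\le\Big\|\sum_{i\ge3}\lambda^iH_i\Big\|_2\le\lambda^3\|H\|_2.$$

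If $\lambda>1$, it gives

$$\|T_\rho H\|_q\le\|H\|_{1+\lambda^2}\le C\lambda^3\|H\|_I,\qquad\|Q\|_q\le(1+\lambda+\lambda^2)\|H\|_2\le3\lambda^3\|H\|_2.$$

Since $\lambda^3\le M^{-3/2}q^{3/2}$, (c) follows.

(d) If $\kappa_l$ are the eigenvalues of $\Theta'-I$, then

$$\int(dN_{\Theta'}/dN_I)^2\,dN_I=\prod_l(1-\kappa_l^2)^{-1/2}\le1+\kappa^2.$$

With the two laws interchanged, $\kappa_l$ becomes $-\kappa_l/(1+\kappa_l)$, and the integral is at most 2. Both assertions follow from the Cauchy–Schwarz inequality. □

Let $x$ denote the past $(\xi_0,\xi_{-1},\dots)$. Fix a regular conditional law of $\xi_1$ given $x$, and let $P_x$ be the law of the future obtained by iterating it. By stationarity, a property of almost every past also holds, for almost every $x$, $P_x$-almost surely for all the later pasts. We use this without further mention.

Given $\ell$ and $s$, let $\mu$ be the law of $S_\ell$, let $\mu_x$ be its law under $P_x$, and put

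$$\Gamma=\operatorname{Cov}S_\ell,\qquad\Sigma=\Gamma+sI,\qquad\Theta=\Gamma+\Sigma.$$

Mixing gives $\|\mu_x-\mu\|_{TV}\le2\varphi$ for almost every $x$. We say that $\mathcal H(\ell,s,\chi)$ holds if, for almost every $x$ and all bounded Borel $f$,

$$|(\mu_x*N_\Sigma)(f)-N_\Theta(f)|\le\chi\|f\|_\Theta.\tag{3.3}$$

By truncation, such an inequality extends to all $f$ of finite norm. By averaging, it also holds with $\mu$ in place of $\mu_x$.

**LEMMA 3.3.** *There is an absolute integer $D\ge2$ with the following property. Put $K=D^8$, $s'=D^7s$ and $\Gamma'=\operatorname{Cov}S_{K\ell}$. If $K^5\varphi\le\chi\le K^{-1/2}$ and $\mathcal H(\ell,s,\chi)$ holds, then $\mathcal H(K\ell,s',\chi)$ holds, and*

$$\|N_{K\Gamma+s'I}-N_{\Gamma'+s'I}\|_{TV}\le\chi.\tag{3.4}$$

**PROOF.** Put $M=D^7/4$. No constant $C$ below depends on $D$.

*Step 1: one block.* Let $Q$ be a polynomial of degree at most two with $\|Q\|_{L^2(N_\Theta)}\le1$. Since $\mu*N_\Sigma$ and $N_\Theta$ have the same mean and covariance,

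$$(\mu_x*N_\Sigma-N_\Theta)(Q)=((\mu_x-\mu)*N_\Sigma)(Q).$$

Split $Q$ according to whether $|Q|\le M^3$. The bounded part contributes at most $2M^3\varphi\le2M^{-2}\chi$. The other part is dominated by $M^{-3/2}|Q|^{3/2}$, and $\||Q|^{3/2}\|_\Theta\le C$ by Nelson's inequality. By (3.3) for $\mu_x$ and for $\mu$, it contributes at most $CM^{-3/2}\chi$.

Now decompose $f*N_{(M-1)\Theta}$ as in Lemma 3.2(c). Apply the bound just proved to the polynomial, and (3.3) to the remainder. This gives

$$|((\mu_x-N_\Gamma)*N_{\Sigma+(M-1)\Theta})(f)|\le CM^{-3/2}\chi\|f\|_{M\Theta}.\tag{3.5}$$

*Step 2: several blocks.* Put $A_i=S_{i\ell}$, and let $\eta$ be an independent vector with law $N_\Sigma$. Suppose that a Borel function $V\ge0$ satisfies

$$V(y+h)\le C(1+M^{-1/2}|h|_\Theta)^3V(y)\qquad\text{for all }y,h.\tag{3.6}$$

We claim that

$$E_xV(A_i+\eta)\le C(K/M)^{3/2}N_{i\Gamma+\Sigma}(V),\qquad0\le i\le K.\tag{3.7}$$

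Let $u$ be the distance, for $|\cdot|_\Theta$, to the set $\{V\le2N_{i\Gamma+\Sigma}(V)\}$. By (3.6),

$$V\le C(1+M^{-1/2}u)^3N_{i\Gamma+\Sigma}(V).$$

It therefore suffices to show that $\|u(A_i+\eta)\|_3\le CK^{1/2}$ under $P_x$. Define

$$m_l=(u*N_{(i-l)\Gamma+\Sigma})(A_l),\qquad0\le l\le i.$$

The function $u$ vanishes on a set of $N_{i\Gamma+\Sigma}$-measure at least $1/2$, and $i\Gamma+\Sigma\le K\Theta$. Concentration thus gives $m_0\le CK^{1/2}$. Since $\Sigma\le\Theta$, it also gives $\|u(A_i+\eta)-m_i\|_3\le C$.

Given the past at time $(l-1)\ell$,

$$m_l-m_{l-1}=(\tilde u*N_\Sigma)(A_l-A_{l-1}),\qquad\tilde u(z)=(u*N_{(i-l)\Gamma})(A_{l-1}+z)-m_{l-1}.$$

The function $\tilde u$ is 1-Lipschitz for $|\cdot|_\Theta$, and $N_\Theta(\tilde u)=0$. By (3.2), (3.3) and Jensen's inequality, the conditional mean of $m_l-m_{l-1}$ is at most $C\chi$ in absolute value, and its conditional third absolute moment is at most $C$. Burkholder's inequality yields

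$$\|m_i-m_0\|_3\le CK^{1/2}+CK\chi\le CK^{1/2}.$$

This proves (3.7).

*Step 3: replacement.* Let $\Sigma'\ge2M\Sigma$ be any covariance matrix, and put $\Xi=K\Gamma+\Sigma'$. For bounded $f$, set

$$t_i=E_x(f*N_{(K-i)\Gamma+\Sigma'})(A_i),\qquad V(y)=\|f(y+\cdot)\|_{M\Theta}.$$

By Lemma 3.2(a), $V$ and all its translates satisfy (3.6). Since $\Theta\le2\Sigma$,

$$\Lambda_i=(K-i)\Gamma+\Sigma'-2\Sigma-(M-1)\Theta\ge0.$$

Split the smoothing covariance in $t_i$ as $[\Sigma+(M-1)\Theta]+\Sigma+\Lambda_i$. Condition on the past at time $(i-1)\ell$, and apply (3.5) with the first of these three parts. Then use (3.7) and Lemma 3.2(b), noting that $(i-1)\Gamma+\Sigma+\Lambda_i=\Xi-M\Theta$. We obtain

$$\begin{aligned}|t_i-t_{i-1}|&\le CM^{-3/2}\chi\int E_xV(A_{i-1}+\eta+w)\,N_{\Lambda_i}(dw)\\&\le CK^{3/2}M^{-3}\chi\,N_{\Xi-M\Theta}(V)\le CK^{3/2}M^{-3}\chi\|f\|_\Xi.\end{aligned}$$

Sum over $1\le i\le K$. Since $K^{5/2}M^{-3}=64/D$,

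$$|E_x(f*N_{\Sigma'})(S_{K\ell})-N_\Xi(f)|\le CD^{-1}\chi\|f\|_\Xi.\tag{3.8}$$

*Step 4: the new covariance.* Average (3.8) over $x$ and apply it to

$$f(z)=\langle B\Xi^{-1/2}z,\Xi^{-1/2}z\rangle-\operatorname{tr}B,$$

where $B$ is symmetric with Hilbert–Schmidt norm one. As $\|f\|_\Xi\le C$, taking the supremum over $B$ gives

$$\|\Xi^{-1/2}(\Gamma'-K\Gamma)\Xi^{-1/2}\|_{HS}\le CD^{-1}\chi.\tag{3.9}$$

First take $\Sigma'=2M\Sigma$, and put $\Xi_0=K\Gamma+s'I$. Since $D^7\Sigma\le\Xi_0$, we have $\Xi\le\frac32\Xi_0$, so (3.9) also holds with $\Xi_0$ in place of $\Xi$. For large $D$, Lemma 3.2(d) now gives (3.4). Moreover,

$$\Gamma'+s'I\ge\tfrac34\Xi_0\ge2M\Sigma.$$

We may therefore apply (3.8) and (3.9) again with $\Sigma'=\Gamma'+s'I$. Lemma 3.2(d) replaces $\Xi$ in (3.8) by $\Gamma'+\Sigma'$, both in the measure and in the norm, at the cost of an absolute factor. The result is $\mathcal H(K\ell,s',CD^{-1}\chi)$. Choose $D\ge C$. □

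**PROOF OF THEOREM 3.1.** Fix $D$ and $K$ as in Lemma 3.3. Put $\chi=C_1(\varphi+s^{-1/2})$, where $C_1\ge K^5$ is a large absolute constant. We may assume that $\chi\le(25K^3)^{-1}$, since otherwise (3.1) is trivial. Write

$$\mu_j=\mathscr L(S_{K^j}),\qquad g_j=N_{\operatorname{Cov}S_{K^j}},\qquad\nu_j=N_{D^{7j}sI},\qquad\varepsilon_j=\|(\mu_j-g_j)*\nu_j\|_{TV}.$$

For $\ell=1$ we have $\operatorname{tr}\Gamma\le1$. Lemma 3.2(a) and the conditional moment assumption give

$$|(\mu_x*N_\Sigma)(f)-N_\Sigma(f)|\le Cs^{-1/2}\|f\|_\Sigma.$$

Lemma 3.2(d), with $\kappa\le1/s$, replaces $\Sigma$ by $\Theta$ in the second term and in the norm. So $\mathcal H(1,s,\chi)$ holds. Comparing $\mu_0*\nu_0$ and $g_0*\nu_0$ with $\nu_0$ in the same way gives $\varepsilon_0\le\chi$. By Lemma 3.3, $\mathcal H(K^j,D^{7j}s,\chi)$ holds for all $j$. In particular,

$$\|(\mu_j-g_j)*g_j*\nu_j\|_{TV}\le\chi.\tag{3.10}$$

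Decoupling $K$ successive blocks gives $\|\mu_{j+1}-\mu_j^{*K}\|_{TV}\le2K\varphi$. Next, with products denoting convolutions,

$$\mu_j^K-g_j^K=K(\mu_j-g_j)g_j^{K-1}+(\mu_j-g_j)^2\sum_{i=0}^{K-2}(i+1)\mu_j^{K-2-i}g_j^i.$$

Convolve this identity with $\nu_{j+1}$, which has $\nu_j*\nu_j$ as a factor. The first term then has norm at most $K\chi$ by (3.10), and the second at most $K^2\varepsilon_j^2$. Together with (3.4), this yields

$$\varepsilon_{j+1}\le2K\varphi+K\chi+K^2\varepsilon_j^2+\chi\le4K\chi+K^2\varepsilon_j^2.$$

Since $25K^3\chi\le1$, induction gives $\varepsilon_j\le5K\chi$ for all $j$. Finally, $D^{7j}=k^{7/8}$ when $k=K^j$. □

## 4. Lower bounds for the approximation

Let $\pi(W,Z)$ be the infimum of those $\varepsilon$ for which $W$ and $Z$ can be coupled with $P\{\|W-Z\|_\infty>\varepsilon\}\le\varepsilon$. This is the Prokhorov distance for the uniform norm, in its coupling form.

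Both constructions below start from a stationary sequence of signs $\sigma_i$. Put $t_0=P\{\sigma_0=1\}$. Given the signs, take the $Y_{i1}$ independent, uniform on $(0,t_0)$ if $\sigma_i=1$ and on $(t_0,1)$ otherwise. Let all $p$ coordinates of $\mathbf Y_i$ equal $Y_{i1}$, and take $\mathbf X_i=\mathbf Y_i$. The marginals are uniform, the mixing coefficients are those of the signs, and

$$2W_n(t_0,\dots,t_0)=n^{-1/2}\sum_{i=1}^n(\sigma_i-E\sigma_i).\tag{4.1}$$

**THEOREM 4.1.** *Let $0<\phi_n\downarrow0$ and $\sup_n\phi_n/\phi_{n^2}<\infty$. There are constants $c,C>0$ such that, for all large $n$,*

$$c\phi_n\le\sup\pi(W_n,Z_n)\le C\phi_n,$$

*the supremum being over all sequences with continuous marginals that satisfy (1.1) with these constants. The lower bound remains valid if $Z_n$ is replaced by any Gaussian process.*

**PROOF.** Iterating the hypothesis shows that $\phi_n$ is bounded below by a negative power of $\log n$ for large $n$. The upper bound now follows from Theorem 2.1 with $\beta=2/3$.

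For the lower bound, fix a large $n$ and put $\theta=\phi_{n^2}/2$. Let $\{\sigma_l\}$ be the stationary Markov chain of order $n$ with

$$E(\sigma_l\mid\text{past})=b_l=\theta n^{-1/2}\cos\big(n^{-1/2}(\sigma_{l-n}+\dots+\sigma_{l-1})\big).$$

Given any past, the next $2n$ signs have relative entropy at most $2\theta^2$ with respect to independent fair signs. By Pinsker's inequality, the two laws differ by at most $\theta$ on every event. Successive blocks of length $n$ thus form a Markov chain with contraction coefficient at most $2\theta$.

The mixing coefficient at lag $k$ is therefore at most $(2\theta)^{\lceil k/n\rceil}$. For $k\le n^2$, this is at most $\phi_{n^2}\le\phi_k$. For $k>n^2$, it is at most $2^{-\sqrt k}\le\phi_k$. Hence (1.1) holds.

Put $T_l=n^{-1/2}(\sigma_1+\dots+\sigma_l)$ and $\psi(u)=Ee^{iuT_n}$. Conditioning successively on the past,

$$\psi(u)=\cos^n(un^{-1/2})+i\sin(un^{-1/2})\sum_{l=1}^n\cos^{n-l}(un^{-1/2})\,E(e^{iuT_{l-1}}b_l).$$

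Each expectation on the right involves at most $2n$ consecutive signs. Computing them all with fair signs changes $\psi(u)$ by $O(\theta^2)$. For fair signs, as $l/n\to v$,

$$\theta^{-1}n^{1/2}E(e^{iuT_{l-1}}b_l)\to e^{-(1+u^2v)/2}\cosh(uv).$$

By bounded convergence, and because $1/n=o(\theta)$,

$$\psi(u)=e^{-u^2/2}(1+i\theta e^{-1/2}\sinh u)+o(\theta)$$

for each fixed $u$. Consequently

$$\operatorname{Im}\{\psi(2)\overline{\psi(1)}^{\,2}\}=e^{-7/2}(\sinh2-2\sinh1)\theta+o(\theta).$$

The left side is unchanged by translating $T_n$, and it vanishes for every normal law. It changes by at most $14\varepsilon$ if $T_n$ is replaced by $T'$ with $P\{|T_n-T'|>2\varepsilon\}\le\varepsilon$. In view of (4.1), $\pi(W_n,Z)\ge c\theta$ for every Gaussian $Z$. As $\theta$ is of order $\phi_n$, the theorem follows. □

Our last example uses the majority rule of Bramson and Kalikow (1993), with square summable variations as in Johansson and Öberg (2003).

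**PROPOSITION 4.2.** *There is a stationary ϕ-mixing sequence with uniform marginals such that $\gamma_n(\mathbf t,\mathbf t)\to\infty$ for some $\mathbf t$. For this sequence Theorem 2.1 applies, but $W_n$ has no limit in law.*

**PROOF.** For small $\theta>0$, let

$$b(x)=\theta\sum_{j\ge1}j^{-1}3^{-j/2}\operatorname{sgn}(x_{-1}+\dots+x_{-3^j}).$$

This function is continuous, odd and nondecreasing, and $|b|\le1/2$. By compactness there is a stationary sequence of signs with $E(\sigma_0\mid\text{past})=b(\sigma_{-1},\sigma_{-2},\dots)$.

If two pasts agree in their last $m\ge0$ places, their values of $b$ differ by at most $C\theta(m+1)^{-1/2}/\log(m+2)$. By the chain rule, the relative entropy between the laws of the entire futures is at most $C\theta^2/\log(m+2)$. These laws thus differ on any event by at most $\varepsilon_m=C\theta[\log(m+2)]^{-1/2}$. Choose $\theta$ so that $\varepsilon_0\le1/2$.

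Starting from any two pasts, couple successive blocks of length $m$ maximally until a whole block agrees. Then couple the entire futures maximally. The chains agree at all times after $m^2$ with probability at least $1-2^{-m}-\varepsilon_m$. Hence the sequence is ϕ-mixing, and its law is the limit of the chain started from any fixed past.

It follows that the law is symmetric. It is also associated, by Harris's inequality, since a chain started from a fixed past is an increasing function of independent uniform variables. Put $T_n=n^{-1/2}\sum_{i\le n}\sigma_i$. Association gives $\operatorname{Var}T_n\ge1$, so Theorem 2.1 and (4.1) give $\liminf E|T_n|>0$. Using association again to discard nonnegative terms,

$$\sum_{k\ge1}E(\sigma_0\sigma_{-k})=\sum_{k\ge1}E[b(\sigma_{-1},\sigma_{-2},\dots)\sigma_{-k}]\ge\theta\sum_{j\ge1}j^{-1}E|T_{3^j}|=\infty.$$

Thus $\operatorname{Var}T_n\to\infty$, and condition (i) of Theorem 2.3 fails. □
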